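# Variance Reduction Escapes Robust Saddle Points without a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to escape saddle points of a non-convex finite sum $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$ with initial gap $\Delta$. Perturbed SVRG and its successors pay only poly-logarithmic factors in $d$, but they assume a Lipschitz Hessian. We remove that assumption for a robust form of second-order stationarity.

We assume only that each $f_i$ has an $L$-Lipschitz gradient. Using component gradients and Hessian-vector products, our algorithm finds with probability $9/10$ a point $x$ with $\|\nabla f(x)\|\le\epsilon$ such that the closed convex hull of the Hessians within distance $\delta$ of $x$ contains a matrix $M\succeq-\gamma I$. For $\gamma\le L$, $\Delta\ge\gamma\delta^2$ and $\epsilon\le\gamma\delta/\log(4L/\gamma)$, the expected cost is
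$$O\Big(n+\frac{\sqrt n\,L\Delta}{\epsilon^2}\Big)+\tilde O\Big(\frac{L^4\Delta}{\gamma^5\delta^2}\Big).$$
The first term is the optimal cost of the gradient condition alone. The second is independent of $n$ and $\epsilon$, and poly-logarithmic in $d$.

The general theorem improves as the Hessian becomes more regular. For a $\rho$-Lipschitz Hessian it gives ordinary second-order stationary points at the best known rate, up to logarithms. It removes all logarithms from that rate when $n$ exceeds $L^2/(\rho\epsilon)$ by a poly-logarithmic factor.

# Chapter 1. Introduction

## 1.1 Background

Many learning problems take the form
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
with non-convex components. A point with a small gradient may be a saddle point, so one also asks for nearly non-negative curvature. When the Hessian is $\rho$-Lipschitz, the usual target is an *$\epsilon$-second-order stationary point*:
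$$\|\nabla f(x)\|\le\epsilon,\qquad \nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I .$$

Wang [Wan18, Theorem 3.2] studied SVRG [JZ13] with the random perturbations of [JGN+17]. Conditional on a concentration conjecture, that theorem gives a bound of $\tilde O(n^{3/4}/\epsilon^2)$ stochastic gradients. Later work reduced the cost to $\tilde O(n+\min\{\sqrt n/\epsilon^2,\ n^{3/4}/\epsilon^{7/4}\})$. Zhou [Zho26] showed that this is optimal up to logarithms under averaged smoothness.

All of these results need $\rho$, because it ensures that negative curvature seen at one point persists over a step of useful length. The guarantee is empty when $\rho\ge L^2/\epsilon$. It does not apply to models with Huber or squared hinge losses, whose Hessians jump. Averaging $f$ over a ball of radius $\delta$ produces a Hessian Lipschitz constant of order $\sqrt d\,L/\delta$, so that route costs a polynomial in $d$.

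We ask whether saddle points can be escaped at a poly-logarithmic price in $d$ when only the gradients are Lipschitz. The saddle points we escape are the *robust* ones, where no averaging of nearby Hessians removes the negative curvature. These include every point around which $f$ is strongly concave along a fixed direction, at the chosen radius and tolerance.

## 1.2 Our Contributions

Call $x$ an *$(\epsilon,\gamma,\delta)$-stationary point* if $\|\nabla f(x)\|\le\epsilon$ and the closed convex hull of the Hessians within distance $\delta$ of $x$ contains a matrix $M\succeq-\gamma I$. Cost is measured in component gradients and component Hessian-vector products.

**Theorem 1.1 (Simplified Version of Theorem 3.1).** *Let every $f_i$ be $L$-smooth and let $f(x_0)-\inf f\le\Delta$. Each of the following is achieved with probability at least $9/10$.*

1. *If $\gamma\le L$, $\Delta\ge\gamma\delta^2$ and $\epsilon\le\gamma\delta/\log(4L/\gamma)$, Algorithm 2 finds an $(\epsilon,\gamma,\delta)$-stationary point at expected cost*
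$$O(n+\sqrt nL\Delta/\epsilon^2)+\tilde O\big(L^4\Delta/(\gamma^5\delta^2)\big).$$
2. *If $\nabla^2f$ is $\rho$-Lipschitz, $\epsilon\le L^2/\rho$ and $\Delta\ge\epsilon^{3/2}/\sqrt\rho$, it finds an $\epsilon$-second-order stationary point at expected cost*
$$\tilde O\big(n+\min\{\sqrt nL\Delta\epsilon^{-2},\ n^{3/4}L^{1/2}\rho^{1/4}\Delta\epsilon^{-7/4}\}\big).$$
*If also $n\ge\frac{L^2}{\rho\epsilon}\,\mathrm{polylog}\big(d,\frac{L^2}{\rho\epsilon}\big)$, the expected cost is $O(n+\sqrt nL\Delta/\epsilon^2)$.*

Part 1 is the main contribution. We know of no earlier guarantee of this kind with poly-logarithmic dependence on $d$, even for $n=1$.

Part 2 comes from the same theorem. Its first bound matches [Zho26] and is not new. Its second bound removes the logarithms from the upper bound of [Zho26], and has the order of the high-dimensional lower bound proved there. Under the assumptions of [Wan18], stochastic gradients alone suffice (Remark 2.5).

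The new ingredient is a Gaussian perturbation with a learned covariance. Each failed perturbation supplies a Hessian, and that Hessian reshapes the next perturbation. The resulting method is more elaborate than perturbed SVRG.

## 1.3 Related Works

One line of work adds isotropic noise to a variance-reduced method [Wan18, GLWW19, Li19]. Another computes negative curvature explicitly [AAZB+17, CDHS18, AZL18, FLLZ18, Zho26]. Table 1.1 compares the rates.

| Method | Lipschitz Hessian | Oracle calls |
|---|---|---|
| Perturbed SVRG [Wan18] (conditional) | needed | $\tilde O(n^{3/4}\epsilon^{-2})$ |
| Stabilized SVRG [GLWW19] | needed | $\tilde O(n^{2/3}\epsilon^{-2}+n\epsilon^{-3/2})$ |
| SSRGD [Li19] | needed | $\tilde O(\sqrt n\epsilon^{-2}+n\epsilon^{-3/2})$ |
| FastCubic [AAZB+17] | needed | $\tilde O(n\epsilon^{-3/2}+n^{3/4}\epsilon^{-7/4})$ |
| SPIDER [FLLZ18], PathVR [Zho26] | needed | $\tilde O(n+\sqrt n\epsilon^{-2}+\epsilon^{-5/2})$ |
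| **Corollary 3.3**, large $n$ | needed | $O(n+\sqrt n\epsilon^{-2})$ |
| **Corollary 3.2** | **not needed** | $O(n+\sqrt n\epsilon^{-2})+\tilde O(\gamma^{-5}\delta^{-2})$ |

*Table 1.1: Rates with $L,\rho,\Delta$ treated as constants. The last row concerns $(\epsilon,\gamma,\delta)$-stationary points in the range of Theorem 1.1(1). The others concern $\epsilon$-second-order stationary points.*

Convex hulls of nearby derivatives go back to Goldstein [Gol77]. For gradients of Lipschitz functions, [ZLJ+20, DDL+22] obtain dimension-free rates by showing that a failed step improves a convex combination. We use that principle at second order. Guan and So [GS26] study a second-order Goldstein condition in which the matrix may depend on the test direction. They show that deterministic zero-respecting algorithms cannot reach it in finite time. Our condition asks for one matrix that works in all directions, and our algorithm is randomized.

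Several tools are borrowed. Barriers built from inverse powers of a matrix come from spectral sparsification [BSS12, AZLO15]. Applying such powers to Gaussian vectors appears in online eigenvector learning [AZL17]. Our first descent rule combines the normalized steps of [FLLZ18], the estimator of [LBZR21] and the step-length scaling of [Zho26]. Our second is a regularized Newton step in the manner of [AAZB+17, CDHS18].

# Chapter 2. Preliminaries

## 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices, and $\mathbb B(x,R)$ for the open ball. A *density matrix* is a positive semidefinite matrix of trace one.

The algorithms use one sufficiently small absolute constant $c>0$. The letter $C$ denotes absolute constants that do not depend on $c$. The notation $O(\cdot)$ hides absolute constants, including $c$. The notation $\tilde O(\cdot)$ also hides powers of $\log(3dL/\gamma)$ and, in the cost of Option II below, powers of $\log n$. Arithmetic is exact.

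## 2.2 Definitions

**Definition 2.1.** A differentiable function is *$L$-smooth* if its gradient is $L$-Lipschitz.

Throughout, every $f_i$ is $L$-smooth and $f(x_0)-\inf f\le\Delta$. By Rademacher's theorem, the set $\Omega$ on which all the $\nabla f_i$ are differentiable has full measure. On $\Omega$ the component Hessians are symmetric and have norm at most $L$.

An *oracle call* returns $\nabla f_i(x)$, or $\nabla^2f_i(y)v$ for $y\in\Omega$. We request products only at random points that have densities, so these points lie in $\Omega$ almost surely.

**Definition 2.2.** Let $\mathcal H(x,R)$ be the closed convex hull of $\{\nabla^2f(y):y\in\Omega\cap\mathbb B(x,R)\}$. The point $x$ is *$(\epsilon,\gamma,\delta)$-stationary* if $\|\nabla f(x)\|\le\epsilon$ and some $M\in\mathcal H(x,\delta)$ satisfies $M\succeq-\gamma I$.

In the proofs we use half the radius. We say that $z$ has *robust negative curvature* if no $M\in\mathcal H(z,\delta/2)$ satisfies $M\succeq-\gamma I$.

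**Definition 2.3.** The Hessian has *oscillation at most $\omega$ at scale $\delta$* if $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega$ for all $x,y\in\Omega$ with $\|x-y\|\le\delta$.

This is not an extra assumption, since $\omega=2L$ always works. For a $\rho$-Lipschitz Hessian one may take $\omega=\rho\delta$.

Chaining through points of $\Omega$ gives
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega\,(1+\|x-y\|/\delta)\qquad(x,y\in\Omega).\tag{2.1}$$
An almost-everywhere bound on the Jacobian of a Lipschitz map bounds its Lipschitz constant on a ball. Hence, for $y\in\Omega$,
$$x\mapsto\nabla f(x)-\nabla^2f(y)x\ \text{ is $\omega$-Lipschitz on }\mathbb B(y,\delta)\text{ and $\omega(1+R/\delta)$-Lipschitz on }\mathbb B(y,R).\tag{2.2}$$

## 2.3 Algorithm: Accelerated SVRG

We solve linear systems with Katyusha X, which is SVRG with a momentum step after each epoch.

**Theorem 2.4 ([AZ18]; see also [Zho26, Lemma 2]).** *Let $A$ be an average of $m$ symmetric matrices of norm at most $\ell$. Given $v$, $0<\mu\le\ell$ and $\varrho,\zeta\in(0,1)$, Katyusha X can be run with*
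$$\big(m+m^{3/4}\sqrt{\ell/\mu}\big)\,\mathrm{polylog}(m,\ell/\mu,1/\varrho,1/\zeta)$$
*products with the summands so that, if $A\succeq\mu I$, it returns $w$ with $\|Aw-v\|\le\varrho\|v\|$ with probability at least $1-\zeta$.*

We always stop the solver at this budget, whether or not $A\succeq\mu I$.

**Remark 2.5.** Hessian-vector products occur only inside this solver. Suppose the component Hessians have a known modulus of continuity, as they do in [Wan18]. Then a difference of two gradients approximates a product with a vector $w$ to error $\tau\|w\|$, for any chosen $\tau>0$. The solver forms a bounded number of linear combinations whose coefficients do not depend on the oracle answers. A sufficiently small $\tau$ therefore preserves Theorem 2.4. In this case all our bounds hold with stochastic gradients alone, and the modulus affects only the finite-difference step.

# Chapter 3. Main Result

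## 3.1 Our Algorithm

Assume
$$0<\gamma\le L,\qquad \gamma\le\omega\le2L,\qquad 0<\epsilon\le4\gamma\delta,\qquad\Delta\ge\gamma\delta^2.\tag{3.1}$$
Put $\kappa=L/\gamma$, $\beta=\omega/\gamma\in[1,2\kappa]$ and $\Lambda=\log(3d\kappa)$. Let $p$ be the least odd integer with $p\ge10\Lambda$, and set
$$\alpha=\frac1{\lceil\beta^2\Lambda/c\rceil},\quad b=\min\Big\{n,\Big\lceil\frac{\Lambda L^2}{c\,\omega^2}\Big\rceil\Big\},\quad r^2=\frac{c\,\delta^2}{\log(2\beta)},\quad\mathscr F=\frac{\gamma r^2}{200},\quad\lambda_k=3L\Big(1-\frac\alpha2\Big)^k .$$
Let $K$ be the first index with $\lambda_K\le\gamma/2$. Then $K\le C\Lambda/\alpha$.

A *mini-batch* consists of $b$ fresh independent uniform indices if $b<n$, and of all indices if $b=n$. We write $\hat H(y)$ for the average of $\nabla^2f_i(y)$ over a mini-batch. It is stored as a point and a list of indices.

For a center $z$, define the second difference
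$$D(u)=f(z+u)+f(z-u)-2f(z).$$
Moving from $z$ to $z\pm u$ with a fair sign changes $f$ by $D(u)/2$ in expectation.

**Algorithm 1: Escape$(z)$**

1. Draw $y_*$ uniformly from $\mathbb B(z,\delta/2)$. Let $M_0$ be the average of $1/\alpha$ independent copies of $\hat H(y_*)$.
2. For $k=0,\dots,K-1$:
   - **Perturb.** Put $A_k=M_k+\lambda_kI$. Using Lemma 4.4, compute an estimate $\tau_k$ of $\operatorname{tr}A_k^{-(p+1)}$ and draw $u_k$ approximately from $\mathcal N(0,\Sigma_k)$, where
$$\Sigma_k=r^2\Big(\frac{A_k^{-(p+1)}}{\tau_k}+\frac{c}{\kappa d}I\Big).$$
   - **Test.** If $\|u_k\|\le\delta/2$, estimate $D(u_k)$ to within $\mathscr F$ using Lemma 4.8. Return $u_k$ if the estimate is at most $-3\mathscr F$.
   - **Learn.** Draw $s$ uniformly from $[0,1]$. Put $y_k=z+\sqrt s\,u_k$ if $\|u_k\|\le\delta/2$, and $y_k=y_*$ otherwise. Set $M_{k+1}=(1-\alpha)M_k+\alpha\hat H(y_k)$.
3. Return $0$.

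Between calls to Escape we use one of two descent rules. Each has a step length $\eta$ and a progress scale $\mathscr G$.

**Option I (recursive gradient).** Let $\eta=c\epsilon/L$ and $\mathscr G=\eta\epsilon$. Keep an estimate $g_t$, starting from $g_0=\nabla f(x_0)$. The descent step is $x_{t+1}=x_t-\eta g_t/\|g_t\|$, with no move if $g_t=0$.

After each iteration put $\theta=\min\{1,Ll/(c\sqrt n\,\epsilon)\}$, where $l=\eta$ after a descent step and $l=\delta/2$ after a call to Escape. With probability $\theta$, set $g_{t+1}=\nabla f(x_{t+1})$. Otherwise obtain $g_{t+1}$ by adding to $g_t$ the average of $\nabla f_i(x_{t+1})-\nabla f_i(x_t)$ over $\lceil n\theta\rceil$ independent uniform indices.

**Option II (regularized Newton).** Let $\eta=\epsilon/(8\omega)$ and $\mathscr G=\omega\eta^2$. At the current point $x$, draw $y$ uniformly from $\mathbb B(x,\delta/2)$. Apply Theorem 2.4 to
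$$(\nabla^2f(y)+6\omega I)\,w=-\nabla f(x)$$
with $\ell=13L$, $\mu=4\omega$, $\varrho=\omega/(15L)$ and $\zeta=c$. The step is *accepted* if $\|w\|>\eta$ and $\hat w=\eta w/\|w\|$ satisfies
$$\tfrac12\langle\nabla f(x)+\nabla f(x+\hat w),\hat w\rangle\le-2\mathscr G .$$
Move to $x+\hat w$ if the step is accepted, and stay at $x$ otherwise.

**Algorithm 2: Main Algorithm**

1. Put $N=\lceil\Delta/(c\mathscr F)\rceil$ and $T=\lceil\Delta/(c\mathscr G)\rceil+2N$.
2. For $t=0,\dots,T-1$: with probability $N/T$, set $x_{t+1}=x_t\pm\text{Escape}(x_t)$ with a fair sign. Otherwise take a descent step.
3. Choose $\hat x$ uniformly from $x_0,\dots,x_{T-1}$. Under Option I, return $\hat x$. Under Option II, compute $w$ afresh at $\hat x$ and return $\hat x+w$.

## 3.2 Convergence Rate

**Theorem 3.1 (Main Theorem).** *Let every $f_i$ be $L$-smooth and let $f(x_0)-\inf f\le\Delta$. Let the Hessian have oscillation at most $\omega$ at scale $\delta$, and assume (3.1). With either option, Algorithm 2 returns an $(\epsilon,\gamma,\delta)$-stationary point with probability at least $9/10$. Its expected number of oracle calls is*
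$$G+\tilde O\Big(\frac{\Delta}{\gamma\delta^2}\,\beta^2\min\big\{\kappa^2,\ (n\beta^2)^{3/4}\sqrt\kappa\big\}\Big),$$
*where*
$$G=O\Big(n+\frac{\sqrt nL\Delta}{\epsilon^2}\Big(1+\frac{\epsilon\log(2\beta)}{\gamma\delta}\Big)\Big)\quad\text{for Option I},$$
$$G=\tilde O\Big(\frac{(n\omega+n^{3/4}\sqrt{L\omega})\,\Delta}{\epsilon^2}\Big)\quad\text{for Option II}.$$

Taking $\omega=2L$ and Option I gives the first part of Theorem 1.1.

**Corollary 3.2 (Lipschitz gradients only).** *Let every $f_i$ be $L$-smooth, $\gamma\le L$, $\Delta\ge\gamma\delta^2$ and $\epsilon\le\gamma\delta/\log(4\kappa)$. An $(\epsilon,\gamma,\delta)$-stationary point is found with probability at least $9/10$ at expected cost $O(n+\sqrt nL\Delta/\epsilon^2)+\tilde O(L^4\Delta/(\gamma^5\delta^2))$.*

The first term is necessary in high dimension even for the gradient condition alone. This is shown in [PTJ26] for gradient oracles and extended to Hessian oracles in [Zho26].

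**Corollary 3.3 (Lipschitz Hessian).** *Let every $f_i$ be $L$-smooth, let $\nabla^2f$ be $\rho$-Lipschitz, and let $\epsilon\le L^2/\rho$ and $\Delta\ge\epsilon^{3/2}/\sqrt\rho$. Then the conclusions of Theorem 1.1(2) hold.*

*Proof.* Take $\gamma=\omega=\sqrt{\rho\epsilon}/2$ and $\delta=\gamma/\rho$, so that (3.1) holds. Every matrix in $\mathcal H(x,\delta)$ is within $\rho\delta=\gamma$ of $\nabla^2f(x)$. An $(\epsilon,\gamma,\delta)$-stationary point is therefore $\epsilon$-second-order stationary.

With $N_0=\Delta\sqrt\rho/\epsilon^{3/2}$, Options I and II cost
$$O(n+N_0\sqrt n\,\kappa)+\tilde O(N_0\kappa^2)\qquad\text{and}\qquad\tilde O\big(N_0(n+n^{3/4}\sqrt\kappa)\big),$$
respectively. Use Option II when $n\le\kappa^2$ and Option I otherwise. The term $\tilde O(N_0\kappa^2)$ hides only a fixed power of $\Lambda$. It is at most $O(N_0\sqrt n\,\kappa)$ once $n\ge\kappa^2\Lambda^C$. ∎

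# Chapter 4. Proof of Main Theorem (Theorem 3.1)

## 4.1 Proof Intuition

Without continuity, a negative eigenvector of one Hessian may be useless, because its curvature can vanish after a tiny move. There may be $d$ such directions, so we cannot discard them one at a time.

A Gaussian perturbation tests them together. The expected second difference under $\mathcal N(0,\Sigma)$ is the inner product of $\Sigma$ with an average of nearby Hessians. We choose $\Sigma$ nearly proportional to the gradient of a smoothed minimum eigenvalue of $A_k$. If the perturbation does not lower $f$, the new Hessian therefore pushes this smoothed eigenvalue up on average.

As long as the tests fail, this keeps $M_k+\lambda_kI$ positive definite while $\lambda_k$ falls from $3L$ to $\gamma/2$. Robust negative curvature makes that impossible, so some test must succeed. The dimension enters through the smoothing of the minimum eigenvalue, which costs a logarithm.

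## 4.2 Some Key Lemmas

### 4.2.1 A Witness for Robust Negative Curvature

**Lemma 4.1.** *If $z$ has robust negative curvature, there is a density matrix $X^*$ with $\langle X^*,H\rangle<-\gamma$ for every $H\in\mathcal H(z,\delta/2)$.*

*Proof.* The set $\mathcal H(z,\delta/2)$ is compact and convex, and $\lambda_{\min}(H)=\min_X\langle X,H\rangle$ over density matrices. The hypothesis says $\max_H\min_X\langle X,H\rangle<-\gamma$. Apply the minimax theorem. ∎

### 4.2.2 Smoothing the Minimum Eigenvalue

For $A\succ0$, put
$$\phi(A)=(\operatorname{tr}A^{-p})^{-1/p},\qquad X(A)=\phi(A)^{p+1}A^{-(p+1)}.$$
Put $\phi(A)=0$ for other symmetric matrices.

**Lemma 4.2.** *For $A\succ0$,*
$$0.9\,\lambda_{\min}(A)\le\phi(A)\le\lambda_{\min}(A),\qquad0.9\le\operatorname{tr}X(A)\le1,\qquad\langle X(A),A\rangle=\phi(A).$$
*If $E$ is symmetric and $\|E\|\le\lambda_{\min}(A)/2$, then*
$$\phi(A+E)\ge\phi(A)+\langle X(A),E\rangle-\frac{(p+1)\|E\|^2}{\lambda_{\min}(A)}.$$

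*Proof.* The first two claims compare the $\ell_p$, $\ell_{p+1}$ and $\ell_\infty$ norms of the eigenvalues of $A^{-1}$, using $d^{-1/p}\ge e^{-0.1}\ge0.9$. The third is immediate.

Let $B=A+sE$ and $F(s)=\operatorname{tr}B^{-p}$ for $s\in[0,1]$. Then $F'=-p\operatorname{tr}(B^{-p-1}E)$, and
$$F''=p\sum_{j=1}^{p+1}\operatorname{tr}\big(B^{-j}EB^{-(p+2-j)}E\big)\le p(p+1)\operatorname{tr}(B^{-p-2}E^2)\le\frac{p(p+1)\|E\|^2}{\lambda_{\min}(B)^2}\,F .$$
The first inequality is the weighted AM–GM inequality in an eigenbasis of $B$.

The derivative of $F^{-1/p}$ at $0$ is $\langle X(A),E\rangle$. Dropping a non-negative term from the second derivative gives
$$(F^{-1/p})''\ge-\frac{\phi(B)F''}{pF}\ge-\frac{(p+1)\|E\|^2}{\lambda_{\min}(B)}\ge-\frac{2(p+1)\|E\|^2}{\lambda_{\min}(A)}.$$
Taylor's theorem finishes the proof. ∎

### 4.2.3 Relating Function Values to Hessians

We need two facts about mini-batches. For $y\in\Omega$ and $X\succeq0$ with $\operatorname{tr}X\le1$,
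$$\operatorname{Var}\langle X,\hat H(y)\rangle\le\omega^2,\qquad\Pr\big[\|\hat H(y)-\nabla^2f(y)\|>\omega\big]\le2d\,e^{-\Lambda/(32c)}.\tag{4.1}$$
Both are trivial if $b=n$. Otherwise the variance is at most $L^2/b\le\omega^2$. The matrix Hoeffding inequality [Tro12, Theorem 1.3] bounds the probability by $2d\exp(-b\omega^2/(32L^2))$.

The next lemma describes one round of Escape with an exact Gaussian.

**Lemma 4.3.** *Let $\lambda\ge\gamma/2$. Let $y_*\in\Omega\cap\mathbb B(z,\delta/2)$ satisfy $H_*:=\nabla^2f(y_*)\succeq-5\beta\lambda I$. Let $X\succeq0$ and $a\ge1/2$ satisfy $\operatorname{tr}X\le1$ and $a\operatorname{tr}X\le2$. Draw $u\sim\mathcal N(0,\Sigma)$ with $\Sigma=r^2(aX+\frac c{\kappa d}I)$, and form $y$ as in the Learn step. Define*
$$Z=\langle X,\hat H(y)\rangle,\qquad Y=\mathbf 1\{\|u\|\le\delta/2\}\,\frac{\min\{D(u),0\}}{ar^2}.$$
*Then $\mathbb E[Z-Y]\ge-Cc\lambda$ and $\operatorname{Var}(Z-Y)\le C\beta^2\lambda^2$.*

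*Proof.* Gaussian integration by parts applies to the Lipschitz map $\nabla f$. For $s>0$ it gives
$$\frac{d}{ds}\mathbb Ef(z+\sqrt s\,u)=\frac{\mathbb E\langle\nabla f(z+\sqrt s\,u),u\rangle}{2\sqrt s}=\frac12\mathbb E\langle\Sigma,\nabla^2f(z+\sqrt s\,u)\rangle .$$
Let $\tilde y=z+\sqrt s\,u$ with $s$ uniform on $[0,1]$. Integrating in $s$ and using the symmetry of $u$, we get $\mathbb ED(u)=\mathbb E\langle\Sigma,\nabla^2f(\tilde y)\rangle$. The isotropic part of $\Sigma$ contributes at most $c\gamma r^2$. Therefore
$$\mathbb E\langle X,\nabla^2f(\tilde y)\rangle\ge\frac{\mathbb ED(u)}{ar^2}-2c\gamma.\tag{4.2}$$

Next we control the event $\mathcal T=\{\|u\|>\delta/2\}$. We have $\operatorname{tr}\Sigma\le3r^2$, and $\|u\|^2/\operatorname{tr}\Sigma$ is a convex combination of squared standard Gaussians. Jensen's inequality gives $\mathbb E\exp(\|u\|^2/(12r^2))\le\sqrt2$. So the fixed moments of $\|u\|/r$ are bounded by absolute constants, and for small $c$,
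$$\Pr[\mathcal T]\le\sqrt2\,(2\beta)^{-1/(48c)}\le(c/\beta)^2.$$

Note that $\omega\le2\beta\lambda$ and $r\le\delta$. By (2.1) and (2.2),
$$\|\nabla^2f(\tilde y)-H_*\|\le\omega(2+\|u\|/\delta),$$
$$D(u)\ge u^\top H_*u-\omega(2+\|u\|/\delta)\|u\|^2\ge-C\beta\lambda(1+\|u\|/\delta)\|u\|^2.\tag{4.3}$$
Outside $\mathcal T$ we have $y=\tilde y$ and $D(u)/(ar^2)\ge Y$. On $\mathcal T$ we have $y=y_*$ and $Y=0$. Thus (4.2) and Cauchy–Schwarz give
$$\mathbb E[Z-Y]\ge-2c\gamma-C\beta\lambda\sqrt{\Pr[\mathcal T]}\ge-Cc\lambda .$$

Finally, $\|y-y_*\|\le\delta$, so (4.1) gives $\mathbb E(Z-\langle X,H_*\rangle)^2\le2\omega^2$. Inequality (4.3) gives $\mathbb EY^2\le C\beta^2\lambda^2$. These two bounds imply the variance claim. ∎

### 4.2.4 Sampling the Perturbation

The Hessian may be discontinuous, so the sampler has to be accurate in total variation. This is the purpose of the isotropic part of $\Sigma_k$. Put
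$$\Gamma=\min\{\kappa^2,(n\beta^2)^{3/4}\sqrt\kappa\}.$$

**Lemma 4.4.** *The Perturb step can be implemented with $\tilde O(\Gamma)$ oracle calls so that $u_k$ always has a density. If $A_k\succeq\lambda_kI/4$, its output is within total variation $c/K$ of a pair $(\tau_k,u_k)$ for which $\tau_k/\operatorname{tr}A_k^{-(p+1)}\in[\frac12,2]$ and, given $\tau_k$, $u_k\sim\mathcal N(0,\Sigma_k)$.*

*Proof.* The matrix $M_k$ is a convex combination of $m=(k+1/\alpha)b$ component Hessians, each with weight at most $\alpha/b$. After rescaling the summands, $A_k$ is an average of $m$ matrices of norm at most $C\Lambda L$. Moreover
$$m=\tilde O(b\beta^2)=\tilde O(\min\{n\beta^2,\kappa^2\}).$$
We use Theorem 2.4 with $\mu=\gamma/8\le\lambda_k/4$, taking $\varrho$ and $\zeta$ to be small inverse polynomials in $d\kappa/c$. One solve costs $\tilde O(m+m^{3/4}\sqrt\kappa)=\tilde O(\Gamma)$.

Write $j=(p+1)/2$ and $\tau=\operatorname{tr}A_k^{-2j}$. Apply $j$ successive solves to a standard Gaussian $\xi$, and call the result $v$. Unless a solve fails,
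$$\|v-A_k^{-j}\xi\|\le\big((1+\varrho)^j-1\big)\|A_k^{-1}\|^j\|\xi\|\le2j\varrho\sqrt\tau\,\|\xi\|.\tag{4.4}$$

Let $\tau_k$ be the average of $\|v\|^2$ over $C\log(1/\zeta)$ independent repetitions, replaced by $1$ if it is zero. By Bernstein's inequality for Gaussian quadratic forms, the corresponding average of $\|A_k^{-j}\xi\|^2$ lies in $[\frac23\tau,\frac32\tau]$ with probability at least $1-\zeta$. By (4.4), small enough $\varrho$ and $\zeta$ give $\tau_k\in[\tau/2,2\tau]$ except with probability $c/(2K)$.

Now compute one more $v$, draw an independent standard Gaussian $\xi'$, and output
$$u_k=r\Big(v/\sqrt{\tau_k}+\sqrt{c/(\kappa d)}\;\xi'\Big).$$
This vector has a density. With $A_k^{-j}\xi$ in place of $v$, its law would be exactly $\mathcal N(0,\Sigma_k)$.

Two Gaussians with covariance $\sigma^2I$ whose means are at distance $e$ differ by at most $e/\sigma$ in total variation. By (4.4), the replacement changes the law by at most $j\zeta+Cj\varrho d\sqrt{\kappa/c}$. This is at most $c/(2K)$ for suitable $\varrho$ and $\zeta$. ∎

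## 4.3 Exploiting Large Gradient

**Lemma 4.5.** *Under Option I, $\mathbb E\|g_t-\nabla f(x_t)\|^2\le c^2\epsilon^2$ for all $t$. Given that iteration $t$ is a descent step,*
$$\mathbb E[f(x_{t+1})-f(x_t)]\le-\mathscr G\big(\mathbb E\|\nabla f(x_t)\|/\epsilon-3c\big).$$

*Proof.* Let $e_t=g_t-\nabla f(x_t)$. The type of iteration $t$ is independent of $(x_t,g_t)$. It determines $l$ and $\theta$, and the move has length at most $l$.

If $\theta=1$, then $e_{t+1}=0$. Otherwise the sampled update adds a conditionally centered error of variance at most $L^2l^2/(n\theta)=\theta c^2\epsilon^2$. For either type of iteration,
$$\mathbb E\|e_{t+1}\|^2\le(1-\theta)\big(\mathbb E\|e_t\|^2+\theta c^2\epsilon^2\big).$$
The first claim follows by induction. For a descent step, smoothness gives
$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|e_t\|+L\eta^2/2 .$$
Take expectations and use $L\eta=c\epsilon$. ∎

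**Lemma 4.6.** *Under Option II, every accepted step lowers $f$ by at least $\mathscr G$. Suppose that $x$ does not have robust negative curvature. Then, with probability at least $1-c$, either the step at $x$ is accepted or $x+w$ is $(\epsilon,\gamma,\delta)$-stationary.*

*Proof.* By (3.1), $\eta\le\delta/2$. Write $g=\nabla f(x)$ and $H=\nabla^2f(y)$. When $\|w\|>\eta$, let $Q=\langle g,\hat w\rangle+\frac12\hat w^\top H\hat w$. By (2.2), both $f(x+\hat w)-f(x)$ and the test quantity $\frac12\langle g+\nabla f(x+\hat w),\hat w\rangle$ are within $\mathscr G/2$ of $Q$. This proves the first claim.

Under the hypothesis of the second claim, $H$ is within $\omega$ of a matrix $M\succeq-\gamma I$. Hence $A=H+6\omega I$ satisfies $4\omega I\preceq A\preceq13LI$. With probability at least $1-c$, the solver gives $\|Aw+g\|\le\omega\|g\|/(15L)$. This implies $\|w\|\ge\|g\|/(15L)$, and so $\|Aw+g\|\le\omega\|w\|$.

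If $\|w\|\le\eta$, then (2.2) gives
$$\|\nabla f(x+w)\|\le\|Aw+g\|+6\omega\|w\|+\omega\|w\|\le\epsilon .$$
Also $\mathcal H(x,\delta/2)\subseteq\mathcal H(x+w,\delta)$, so $x+w$ is $(\epsilon,\gamma,\delta)$-stationary.

If $\|w\|>\eta$, then $\langle g,w\rangle\le-w^\top(A-\omega I)w$. Since $A-\omega I\succeq0$, scaling down gives $\langle g,\hat w\rangle\le-\hat w^\top(A-\omega I)\hat w$. Therefore
$$Q\le-\tfrac12\hat w^\top A\hat w-2\mathscr G\le-4\mathscr G,$$
and the step is accepted. ∎

## 4.4 Exploiting Negative Curvature

The tests in Escape only decide when to stop. We may therefore analyze the run in which all $K$ rounds are carried out. Call round $k$ *useful* if $\|u_k\|\le\delta/2$ and $D(u_k)\le-4\mathscr F$.

**Lemma 4.7.** *If $z$ has robust negative curvature, then some round is useful with probability at least $1-Cc$.*

*Proof.* In every round with $A_k\succeq\lambda_kI/4$, replace the sampler by the exact one from Lemma 4.4. This changes probabilities by at most $c$. Let $\mathbb E_k$ denote expectation given all earlier rounds and $\tau_k$.

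Put $\psi_k=\phi(A_k)/\lambda_k$ for $0\le k\le K$. Since $A_0\succeq2LI$, Lemma 4.2 gives $\psi_0\ge0.6$. Call a mini-batch Hessian *accurate* if it is within $\omega$ of the full Hessian at its point. Call $k$ *regular* if $\psi_k\ge1/4$ and all mini-batch Hessians in $M_k$ are accurate. Regularity of $k$ is determined before round $k$.

**Step 1: a martingale.** Let $k<K$ be regular. All stored points are within $\delta$ of $y_*$, so $\|M_k-\nabla^2f(y_*)\|\le2\omega$. Since $M_k\succeq-\lambda_kI$ and $\omega\le2\beta\lambda_k$, we get $\nabla^2f(y_*)\succeq-5\beta\lambda_kI$.

With $X_k=X(A_k)$, the covariance has the form $\Sigma_k=r^2(a_kX_k+\frac c{\kappa d}I)$, where $a_k\operatorname{tr}X_k\in[\frac12,2]$. In particular $a_k\ge1/2$. Thus Lemma 4.3 applies with $\lambda=\lambda_k$. Let $Z_k$ and $Y_k$ be its variables, and define
$$\xi_k=\frac{Z_k-Y_k-\mathbb E_k[Z_k-Y_k]}{\lambda_k}.$$
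Put $\xi_k=0$ if $k$ is not regular. Then $S_k=\sum_{j<k}\xi_j$ is a martingale with $\mathbb ES_K^2\le C\beta^2K$.

**Step 2: three likely events.**

(a) *All mini-batch Hessians are accurate.* There are $K+1/\alpha\le C\kappa^2\Lambda^2/c$ of them. By (4.1) and a union bound, this fails with probability at most $c$ when $c$ is small.

(b) *$\max_{k\le K}|S_k|\le1/(20\alpha)$.* By Kolmogorov's maximal inequality, this fails with probability at most $C\alpha^2\beta^2K\le C\alpha\beta^2\Lambda\le Cc$.

(c) *$\langle X^*,M_K\rangle<-\gamma/2$, with $X^*$ from Lemma 4.1.* The matrix $M_K$ is a convex combination of mini-batch Hessians with deterministic weights at most $\alpha$. The same combination of full Hessians has inner product less than $-\gamma$ with $X^*$. The sampling errors are martingale differences, so by (4.1) their weighted sum has variance at most $\alpha\omega^2\le c\gamma^2$. By Chebyshev's inequality, (c) fails with probability at most $4c$.

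Assume that (a), (b) and (c) hold and that no round is useful. We derive a contradiction.

**Step 3: one round.** Let $k<K$ be regular. The update is
$$E:=A_{k+1}-A_k=\alpha\big(\hat H(y_k)-M_k-\tfrac12\lambda_kI\big)=\alpha\big(\hat H(y_k)+\tfrac12\lambda_kI-A_k\big).$$
By (a), $\|\hat H(y_k)-M_k\|\le3\omega$. Hence $\|E\|\le7\alpha\beta\lambda_k\le\lambda_k/8\le\lambda_{\min}(A_k)/2$. Since $(p+1)\alpha\beta^2\le Cc$, Lemma 4.2 gives
$$\phi(A_{k+1})\ge(1-\alpha)\phi(A_k)+\alpha\big(Z_k+0.45\lambda_k-Cc\lambda_k\big).$$

The round is not useful, so
$$Y_k\ge-\frac{4\mathscr F}{a_kr^2}\ge-\frac\gamma{25}\ge-0.08\lambda_k .$$
Lemma 4.3 then gives $Z_k\ge\lambda_k(\xi_k-0.08-Cc)$. For small $c$ we conclude that
$$\psi_{k+1}\ge\frac{(1-\alpha)\psi_k+\alpha/4+\alpha\xi_k}{1-\alpha/2}\ge\min\{\psi_k,\tfrac12\}+\alpha'\xi_k,\qquad\alpha'=\frac\alpha{1-\alpha/2}\le2\alpha.\tag{4.5}$$
The second inequality holds because the terms without $\xi_k$ form a convex combination of $\psi_k$ and $1/2$.

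**Step 4: all rounds.** We show by induction that every $k\le K$ is regular and satisfies
$$\psi_k\ge\tfrac12+\alpha'\min_{j\le k}(S_k-S_j).$$
This holds for $k=0$. If it holds for $k$, then (4.5) gives the displayed inequality for $k+1$. By (b), its right side is at least $\frac12-\frac15>\frac14$. Together with (a), this makes $k+1$ regular.

In particular $A_K\succ0$, so $M_K\succ-\lambda_KI\succeq-\frac\gamma2I$. This contradicts (c). ∎

## 4.5 Bounding Increase Induced by Perturbations

A perturbation may raise $f$, so Escape tests it before using it.

**Lemma 4.8.** *For $\|u\|\le\delta/2$ and $\zeta\in(0,1/2)$, the value $D(u)$ can be estimated to within $\mathscr F$, with failure probability at most $\zeta$, using $\tilde O(\Gamma\log(1/\zeta))$ gradient calls.*

*Proof.* Draw $s\in[0,1]$ with density $2s$, and let $f_I$ be the average of the components in a fresh mini-batch. Consider
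$$V=\frac{\langle\nabla f_I(z+su)-\nabla f_I(z-su),u\rangle}{2s}.$$
Its mean is $\int_0^1\langle\nabla f(z+su)-\nabla f(z-su),u\rangle\,ds=D(u)$.

Given $s$, the variance of $V$ is zero if $b=n$, and at most $L^2\|u\|^4/b\le\omega^2\|u\|^4$ otherwise. By (2.2), its conditional mean is within $\omega\|u\|^2$ of $u^\top\nabla^2f(y_*)u$. Thus $\operatorname{Var}V\le\omega^2\delta^4$.

A median of means needs $O(\omega^2\delta^4\mathscr F^{-2}\log(1/\zeta))=\tilde O(\beta^2\log(1/\zeta))$ copies of $V$. Each costs $2b$ calls, and $b\beta^2=\tilde O(\Gamma)$. ∎

Escape uses this test with $\zeta=c\mathscr F/(KL\delta^2)$.

**Lemma 4.9.** *Escape$(z)$ makes $\tilde O(\beta^2\Gamma)$ oracle calls and returns $u$ with $\|u\|\le\delta/2$. With a fair sign,*
$$\mathbb Ef(z\pm u)-f(z)\le-\mathscr F\Big(\tfrac12\mathbf 1\{z\text{ has robust negative curvature}\}-c\Big).$$

*Proof.* There are $K=\tilde O(\beta^2)$ rounds. Each costs $\tilde O(\Gamma)$ by Lemmas 4.4 and 4.8.

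Suppose all estimates are correct. Then a vector returned by a test has $D(u)\le-2\mathscr F$, and any useful round that is reached triggers a return. If $z$ has robust negative curvature, Lemma 4.7 shows that with probability at least $1-Cc\ge1/2$ all estimates are correct and a test returns a vector.

Some estimate is wrong with probability at most $K\zeta$. Since $D(u)\le L\delta^2$ always, that event contributes at most $c\mathscr F$ to $\mathbb ED(u)/2$. ∎

## 4.6 Completing the Proof of Theorem 3.1

Let $P$ be the probability that $\hat x$ has robust negative curvature. By (3.1) and the choice of $N$ and $T$,
$$\Delta/c\le N\mathscr F\le2\Delta/c,\qquad(T-N)\mathscr G\ge\Delta/c .$$

**Option I.** Let $q=\mathbb E\|\nabla f(\hat x)\|/\epsilon$. Sum Lemmas 4.5 and 4.9 over the iterations, and use $f(x_0)-f(x_T)\le\Delta$. This gives
$$N\mathscr F\,(P/2-c)+(T-N)\mathscr G\,(q-3c)\le\Delta .$$
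By (3.1),
$$\frac{\mathscr G}{\mathscr F}=\frac{200\,\epsilon^2\log(2\beta)}{L\gamma\delta^2}\le\frac{3200\log(4\kappa)}{\kappa}\le C,$$
so $T\mathscr G\le C\Delta/c$. It follows that $N\mathscr FP/2+(T-N)\mathscr Gq\le C\Delta$, and hence $P,q\le Cc$. By Markov's inequality, $\hat x$ is $(\epsilon,\gamma,\delta)$-stationary with probability at least $1-Cc$.

**Option II.** Let $q$ be the probability that a fresh step at $\hat x$ would be accepted. Lemmas 4.6 and 4.9 give
$$N\mathscr F\,(P/2-c)+(T-N)\mathscr G\,q\le\Delta .$$
Again $P,q\le Cc$. By Lemma 4.6, the output is $(\epsilon,\gamma,\delta)$-stationary with probability at least $1-P-q-c$.

In both cases a small enough $c$ gives success probability at least $9/10$.

**Cost.** The expected number of calls to Escape is $N=O(\Delta\log(2\beta)/(\gamma\delta^2))$. By Lemma 4.9, they account for the second term of the theorem.

Under Option I, updating $g_t$ costs at most $3n\theta+2$ calls in expectation. This is $O(\sqrt n)$ after a descent step. It is $O(\sqrt nL\delta/\epsilon)$ after Escape, because $L\delta/\epsilon\ge1/4$. Since $T=O(L\Delta/\epsilon^2+N)$, the total is
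$$O\Big(n+\frac{\sqrt nL\Delta}{\epsilon^2}+\frac{N\sqrt nL\delta}{\epsilon}\Big),$$
which is the stated $G$.

Under Option II, each descent step and the final computation cost $\tilde O(n+n^{3/4}\sqrt{L/\omega})$. Condition (3.1) gives $1/(\gamma\delta^2)\le16\omega/\epsilon^2$, so $T=\tilde O(\omega\Delta/\epsilon^2)$. The product is the stated $G$. ∎

# Chapter 5. Remaining Questions

Without continuity of the Hessian, our guarantee concerns an average of nearby Hessians and not the Hessian at the output itself. We do not know whether the cost $\tilde O(\kappa^4)$ of one escape is optimal in that case. It arises from $\tilde O(\kappa^2)$ perturbations, each of which requires linear solves over $\tilde O(\kappa^2)$ stored component Hessians.

The method also stores $\tilde O(\beta^2)$ points, and it uses Hessian-vector products unless a modulus of continuity for the component Hessians is known. It would be interesting to obtain the same guarantee from gradients alone with $O(d)$ memory.
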